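\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf Hierarchical shrinkage Gaussian processes can diverge on exact data: a Bayesian Runge phenomenon and its repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many computer codes are deterministic, and their emulators are conditioned on exact function values. Consistency theory for sparse series priors, such as the hierarchical shrinkage Gaussian process (HierGP), assumes noisy observations. We show that the noise cannot be dropped. For the Legendre basis in two or more dimensions and a uniform random design, there is an \emph{entire} function for which the HierGP posterior almost surely escapes to distance $c\sqrt n$ from the truth along a subsequence. The same prior is consistent once noise of any fixed variance is added. Divergence also occurs on low-discrepancy designs, and for infinitely smooth functions under the univariate cosine basis. The cause is that the marginal likelihood of exact data rewards ill-conditioned sets of effects. We then show that capping the model size and learning a scale-free nugget repairs the emulator. The resulting posterior satisfies an oracle inequality, adapts to the noiseless minimax rates up to logarithms, and has bands with guaranteed average coverage for every square-integrable simulator.
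\end{abstract}

\section{Introduction}

An emulator replaces an expensive computer code by a statistical model fitted to a limited number of runs. When the code is deterministic, the usual practice is to condition the prior on the exact outputs, so that the emulator interpolates. For Gaussian process (GP) priors, the convergence of this procedure is well understood \citep{karvonen2020,wynne2021}.

A GP does not favor response surfaces with few active effects. This has motivated sparse expansions \citep{luthen2021} and, in particular, the hierarchical shrinkage GP (HierGP) of \citet{tang2023}. The HierGP places a spike-and-slab prior on basis coefficients, with cumulative inclusion probabilities \citep{legramanti2020} that encode effect hierarchy and heredity. \citet{tang2023} prove consistency for finite expansions observed with noise of positive variance. For deterministic codes, their motivating application, they set the error term to zero. Their theorems do not cover that case, and neither does the general theory of random series priors \citep{shen2015}, which rests on Kullback--Leibler neighborhoods. Exact data are more informative than noisy data, so one would expect the posterior to do better. Does it?

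We prove that it can instead diverge, even for the smoothest simulators and for standard designs. Unless the data are exactly sparse, interpolation requires at least $n$ active effects. A set $S$ of $n$ effects has marginal likelihood proportional to $1/|\det\Phi_S|$, where $\Phi_S$ is its design matrix. The posterior is therefore drawn toward unstable interpolation schemes, and the slab resists only after the coefficients have become large. We make this precise by following the marginal likelihood along a ray of data vectors. A large total change forces steep stretches, and on a steep stretch the posterior must be far from the truth.

We also give a remedy. With a cap on the model size and a nugget learned under a scale-free prior, the HierGP contracts on exact data at the rate of best sparse approximation, which can be much faster than $n^{-1/2}$.

The closest classical result is the phenomenon of \citet{runge1901}; see \citet{platte2011}. There an unstable scheme is prescribed, and it still converges for entire functions. Here the posterior is free to choose among all sets of effects, and it fails for entire functions. Known Bayesian failures involve noisy or misspecified sampling models \citep{diaconis1986,grunwald2017} or adversarial changes of the prior \citep{owhadi2015}. The inconsistency of kernel interpolation shown by \citet{beaglehole2023} is caused by noise. To our knowledge, ours are the first divergence theorems for sparse series posteriors on exact data. The remedy follows the advice of \citet{gramacy2012} to estimate a nugget for deterministic codes. Its rates are posterior counterparts of the compressed sensing rates of \citet{adcock2026}.

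Section \ref{sec:model} specifies the model. Section \ref{sec:neg} states the divergence theorems, and Section \ref{sec:pos} treats the learned nugget. Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Model Specification}
\label{sec:model}

\subsection{The HierGP model}

Fix $d$, and let $\{\phi_k\}_{k\in\mathbb N_0^d}$ be an orthonormal basis on $\mathcal X=[0,1]^d$. For a fixed $\alpha>0$, the HierGP draws
\begin{equation}
\nu_{j,m}\overset{i.i.d.}{\sim}\mathrm{Beta}(1,\alpha),\qquad w_k=\prod_{m=1}^d\prod_{j=1}^{k_m}(1-\nu_{j,m}).
\end{equation}
Given $w$, each index $k$ joins the active set $S$ independently with probability $w_k$. Then
\begin{equation}
f=\sum_{k\in S}\lambda_k\phi_k,\qquad \lambda_k\overset{indep.}{\sim}N(0,\sigma_k^2),
\end{equation}
with i.i.d.\ slab variances $\sigma_k^2$. The set $S$ is finite, since $\E|S|=(1+\alpha)^d$. We put the spike at zero, the only constant spike variance for which the untruncated series converges. We write $\Pi(S)$ for the prior probability of $S$ and $p$ for the marginal density of an active coefficient. We identify $f$ with its coefficient vector, so that $\|f\|_2=\|\lambda\|$.

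\subsection{The posterior for a deterministic code}

We observe $y_i=f_0(x_i)$ for $i=1,\dots,n$, abbreviated $y=f_0(X)$. Let $\Phi_S=(\phi_k(x_i))_{i\le n,\,k\in S}$. If $\Phi_S$ has rank $n$, let $m_{S,y}$ be surface measure on $\{\lambda\in\R^S:\Phi_S\lambda=y\}$, divided by $\det(\Phi_S\Phi_S^T)^{1/2}$. Otherwise let $m_{S,y}=0$. Define
\begin{equation}
Z(y;A)=\sum_S\Pi(S)\int_A\prod_{k\in S}p(\lambda_k)\,dm_{S,y}(\lambda),\qquad \Pi(A\mid y)=\frac{Z(y;A)}{Z(y)},
\label{eq:post}
\end{equation}
where $Z(y)$ is the total mass. The marginal likelihood $Z$ is the density of the absolutely continuous part of the prior law of $f(X)$, so $\int Z\le1$. For Lebesgue-almost every $y$, \eqref{eq:post} is the conditional probability of $A$ given $f(X)=y$, as used in Bayesian numerical analysis \citep{cockayne2019}. By Lebesgue differentiation, it is also the limit of the usual posterior probability as the assumed noise variance tends to zero.

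\section{Inconsistency results}
\label{sec:neg}

We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item \textit{Slab}: Either $\sigma_k^2$ is a positive constant, or $\sigma_k^2\sim IG(a_\sigma,b_\sigma)$. The latter is the default of \citet{tang2023}.
\item \textit{Polynomial setting}: We have $d\ge2$, and the $\phi_k$ are tensor Legendre polynomials. There are $\kappa\in(0,1)$ and $A<\infty$ such that, for all large $n$, the fraction of $x_1,\dots,x_n$ in any box is within $n^{-\kappa}$ of its volume, and their first coordinates are at least $n^{-A}$ apart.
\item \textit{Trigonometric setting}: We have $d=1$, $\phi_0=1$ and $\phi_k(x)=\sqrt2\cos(\pi kx)$. The design points are i.i.d.\ uniform.
\end{enumerate}
Halton and Sobol' sequences satisfy the design condition in (A2). An i.i.d.\ uniform design satisfies it almost surely, with $\kappa=1/3$ and $A=4$.

\begin{theorem}[Divergence of HierGP, polynomial basis]
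\label{thm:poly}
Suppose \textup{(A1)} and \textup{(A2)} hold. There is $c>0$, depending only on the slab, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item \textup{(Fixed design)} For every such design there is an entire function $f_0$ with
\begin{equation}
\Pi\big(\|f-f_0\|_2\le c\sqrt n\ \big|\ y=f_0(X)\big)\le e^{-cn}\qquad\text{for infinitely many }n.
\label{eq:div}
\end{equation}
\item \textup{(Random design)} If the slab is inverse-gamma and the design is i.i.d.\ uniform, there is one entire function $f_0$, not depending on the design, for which \eqref{eq:div} holds almost surely.
\end{enumerate}
\end{theorem}

Uniform points are known to suit polynomials poorly, whereas they suit the cosine basis. Matching the basis to the design does not remove the problem.

\begin{theorem}[Divergence of HierGP, trigonometric basis]
\label{thm:trig}
Suppose \textup{(A1)} and \textup{(A3)} hold. There is $c>0$ such that, for almost every design sequence, some $f_0\in C^\infty$ with rapidly decreasing cosine coefficients satisfies
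\[
\Pi\big(\|f-f_0\|_2\le cn^{1/4}\ \big|\ y=f_0(X)\big)\le e^{-c\sqrt n}\qquad\text{for infinitely many }n.
\]
\end{theorem}

In both theorems, $f_0$ is almost any realization of a random function whose values at the design have a joint density. The conclusions therefore do not depend on the version of the posterior. The function $f_0$ can be taken arbitrarily close to any finite expansion, including zero.

Both exactness and sparsity matter. If Gaussian noise of known positive variance is added, the same prior contracts around the same $f_0$ at rate $n^{-1/2+\delta}$ for every $\delta>0$ (Appendix \ref{app:noise}). On exact data, the GP with independent coefficients $\lambda_k\sim N(0,\E w_k)$ is consistent in the setting of Theorem \ref{thm:poly}, because its reproducing kernel Hilbert space contains all entire functions and the design is dense.

Theorem \ref{thm:poly} is not special to cumulative shrinkage. Its proof uses the law of $S$ only through parts (i) and (ii) of Lemma \ref{lem:prior}. These also hold for ordinary spike-and-slab priors with fixed, summable, polynomially decaying inclusion probabilities.

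\section{Consistency results with a learned nugget}
\label{sec:pos}

We make two changes. First, choose integers $s_n\ge1$ with $s_n\log n=o(n)$, and condition the HierGP on
\[
S\in\mathcal S_n=\big\{S:\ 0\in S\subset\{0,\dots,s_n\}^d,\ |S|\le s_n\big\}.
\]
Second, use the working likelihood $y_i\sim N(f(x_i),\theta^2)$ with prior $d\theta/\theta$ on $[e^{-n},\infty)$. The data remain exact, so $\theta$ measures the part of $f_0$ that the active effects miss. Write $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$, and let $P_S$ be the projection onto the effects in $S$. Put
\[
b_n=\max\Big\{e^{-n},\ \min_{S\in\mathcal S_n}\|f_0-P_Sf_0\|_2\Big\},\qquad \epsilon_n=b_n^{\,1-s_n/n}.
\]

\begin{theorem}[Contraction and coverage on exact data]
\label{thm:pos}
Let the design be i.i.d.\ from any distribution $P_0$, let $\{\phi_k\}$ be orthonormal in $L_2(P_0)$, and let $M_n\to\infty$. Uniformly over measurable $f_0$ with $\|f_0\|_2\le1$, each of the following events has expected posterior probability tending to one.
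\begin{enumerate}[label=(\alph*)]
\item \textup{(Width)} $\theta\le M_n\epsilon_n$.
\item \textup{(Coverage)} For all $z\ge1$, with $C$ depending only on $d$,
\[
P_0\{x:|f(x)-f_0(x)|>z\theta\}\le z^{-2}+n^{-1/3}+C\sqrt{s_n\log n/n}.
\]
\item \textup{(Contraction)} $\|f-f_0\|_2\le M_n\epsilon_n$. For this part we assume that, with probability tending to one, $\|h\|_2\le2\|h\|_n$ for all $h$ with at most $2s_n$ effects in $\{0,\dots,s_n\}^d$.
\end{enumerate}
\end{theorem}

For a uniformly bounded orthonormal system of $N$ functions, the condition in (c) holds once $n\ge Cs_n\log^2s_n\log N$ \citep{brugiapaglia2021}. With the tensor cosine basis and a uniform design, we may thus take $s_n=\lfloor cn/\log^3n\rfloor$. Choosing $S$ to be a box or a hyperbolic cross then gives the following rates.
\begin{itemize}
\item If $\sum_k(1+\sum_mk_m^{2\beta_m})\lambda_{0,k}^2\le1$, the rate is $(n/\log^3n)^{-\bar\beta}$, where $1/\bar\beta=\sum_m1/\beta_m$.
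\item If $\sum_k\prod_m(1+k_m)^{2\beta}\lambda_{0,k}^2\le1$, the rate is $(n/\log^{d+2}n)^{-\beta}$.
\end{itemize}
The prior does not use the smoothness parameters, and both rates are optimal for exact data up to logarithms \citep{novak1992}.

With the Legendre basis and a uniform design, the condition holds for $s_n=\lfloor n^{1/(3d)}\rfloor$. Indeed, $\sum_k\phi_k^2\le(s_n+1)^{2d}=o(n/\log n)$ over the whole box, which makes the empirical Gram matrix converge to the identity \citep{cohen2013}. The modified posterior thus converges faster than any power of $n$ at every entire function in the unit ball.

Parts (a) and (b) need no stability condition. They say that the band $f\pm z\theta$ from a posterior draw has oracle width and covers $f_0$ on asymptotically at least a fraction $1-z^{-2}$ of the input space, whatever the simulator.

\section{Conclusion}
\label{sec:conc}

Setting the noise variance to zero is not a harmless limit for sparse Bayesian emulators. It can turn a consistent posterior into a divergent one, even for entire functions on space-filling designs. A capped model with a learned nugget avoids this and attains the fast rates that exact data allow.

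Several questions remain open. Our divergent functions are constructed, and we do not show that a given simulator, or a typical Mat\'ern sample path, is among them. The theorems concern the posterior distribution and do not decide the behavior of its mean. We have not settled the cosine basis with a uniform design for $d\ge2$, or whether the cap in Theorem \ref{thm:pos} can be removed.

\appendix
\section{Technical Proofs}

In Sections \ref{app:prior}--\ref{app:trig} we fix $S_*=\{0,\dots,J\}^d$ and $Q=[-H,H]^{S_*}$. We study data generated by a finite expansion $\lambda^*\in Q$ plus a small perturbation. Constants $c,C$ may depend on $J$ and $H$ unless stated otherwise, and $n$ is taken large. Under (A1), $p$ is even and decreasing on $[0,\infty)$, and
\begin{equation}
p(s)\ge p(0)e^{-C_ps^2}
\label{eq:slab}
\end{equation}
for a constant $C_p$ depending only on the slab.

\subsection{Properties of the prior}
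\label{app:prior}

\begin{lemma}
\label{lem:prior}
\begin{enumerate}[label=(\roman*)]
\item If $0\in S\subset\{0,\dots,K\}^d$ and $K\ge1$, then $\Pi(S)\ge\exp\{-C(|S|+K)\log(2K)\}$.
\item There are weights $0\le\Pi'(S)\le\Pi(S)$, depending on $n$, such that $\sum_S\{\Pi(S)-\Pi'(S)\}\le e^{-cn^3}$ and $\Pi'(S)\le n^C\,\Pi(S\cup S_*)$ for all $S$.
\item Let $d=1$. Then $\Pi(\{0,\dots,n-1\})\ge c^nn^{-n}$. The probability that $S$ has at least $s$ elements larger than $N$ is at most $\{\alpha/(\alpha+s)\}^N\alpha^s/s!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_{j,m}=1-\nu_{j,m}$. Then $\Prob(u\le z)=z^\alpha$ and $\E u^s=\alpha/(\alpha+s)$.

(i) Let $\varepsilon=1/\{4d(K+2\alpha)\}$. For each $m$, require that $u_{1,m}\in[\varepsilon/2,\varepsilon]$, that $u_{j,m}\ge1-1/(2K)$ for $2\le j\le K$, and that $\sum_{j>K}\prod_{K<i\le j}u_{i,m}\le2\alpha$. The last sum has mean $\alpha$, so these requirements have probability at least $e^{-CK\log(2K)}$. They imply $\sum_{k\ne0}w_k\le e^{1/4}-1\le1/2$, and $w_k\ge(\varepsilon/4)^d$ on the box. Hence $\Pi(S\mid w)\ge\frac12(\varepsilon/4)^{d|S|}$.

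(ii) Let $\mathcal E$ be the event that $\sum_{j\ge J}\prod_{J<i\le j}u_{i,m}\le n^3+1$ for every $m$, and let $\Pi'(S)=\Prob(S,\mathcal E)$. Markov's inequality, applied to the terms after the first $n^3$, gives $\Prob(\mathcal E^c)\le e^{-cn^3}$.

Fix $m$ and $j\le J$. Condition on $S$ and on all factors other than $u=u_{j,m}$. The density of $u$ is then proportional to
\[
u^{\alpha-1+N}\prod_{k\notin S,\ k_m\ge j}(1-uw_k'),
\]
where $N\ge0$ and $w_k'=w_k/u$. On $\mathcal E$ we have $\sum w_k'\le M:=(J+1+n^3)^d$, so the product lies in $[1/2,1]$ for $u\le1/(2M)$. Thus $u\le\varepsilon/(2M)$ has conditional probability at most $2\varepsilon^\alpha$. Choose $\varepsilon<1$ with $2dJ\varepsilon^\alpha\le1/2$. Given $S$ and $\mathcal E$, with probability at least $1/2$ we then have $w_k\ge(\varepsilon/2M)^{dJ}$ for all $k\in S_*$. The claim follows from $\Pi(S\cup S_*\mid w)\ge\Pi(S\mid w)\prod_{k\in S_*}w_k$.

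(iii) For $0=k_0<k_1<\dots<k_s$,
\[
\E\prod_{i=1}^sw_{k_i}=\prod_{j=1}^s\Big(\frac\alpha{\alpha+j}\Big)^{k_{s-j+1}-k_{s-j}}.
\]
Summing over the gaps subject to $k_1>N$ gives the upper bound. For the lower bound, take $k_i=i$ and $s=n-1$. Given the first $n-1$ factors, the probability that no later index is active is at least $\Pi(\{0\})>0$.
\end{proof}

\subsection{The marginal likelihood along a ray}

For $S\supset S_*$ and $v\in\R^n$, define
\begin{align*}
W_S(v)&=\Pi(S)\int\prod_{k\in S_*}p(|h_k|+H)\prod_{k\in S\setminus S_*}p(h_k)\,dm_{S,v}(h),\\
V_S(v,r)&=\Pi(S)\,p(0)^{|S|}\,m_{S,v}\{\|h\|\le r\}.
\end{align*}
Let $\overline W=\sum_{S\supset S_*}W_S$, and let $W$ be the same sum restricted to $|S|\le2n$. Substituting $\lambda=\lambda^*+h$ in \eqref{eq:post} gives
\begin{equation}
W(v)\le\overline W(v)\le Z(\Phi_{S_*}\lambda^*+v)\qquad\text{for all }\lambda^*\in Q.
\label{eq:WZ}
\end{equation}
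By \eqref{eq:slab},
\begin{equation}
V_S(v,2r)\le Ce^{8C_pr^2}W_S(v).
\label{eq:VW}
\end{equation}

Given $\xi\in\R^n$ and $\gamma>0$, put $\ell_t=\max\{\log W(2^{-t}\xi),-n^2\}$. Call an integer $t$ \emph{steep} if $\ell_t-\ell_{t-1}\ge\gamma$. Set $r^2=\gamma/(16C_p)$ and
\[
\mathcal D_n=\big\{y:\ 0<Z(y)<\infty,\ \ \Pi(\|f\|_2\le r/2\mid y)\le e^{-\gamma/4}\big\}.
\]

\begin{lemma}[Steep scales force divergence]
\label{lem:steep}
Let $n^{1/3}\le\gamma\le n/2$, and let $\xi$ be Gaussian with covariance at least $e^{-2n}I$. With probability tending to one, uniformly in the design, every steep $t\in\{1,\dots,5n\}$ satisfies
\[
\mathrm{Leb}\{\lambda^*\in Q:\ \Phi_{S_*}\lambda^*+2^{-t}\xi\notin\mathcal D_n\}\le1/n.
\]
\end{lemma}

\begin{proof}
\textit{We first bound the mass near the origin.} The solution set of $\Phi_Sh=v$ has dimension $|S|-n$. Dilating by a factor of two about the origin, and about the solution of least norm, gives respectively
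\[
V_S(v,r)\le V_S(2v,2r),\qquad V_S(v,r)\le2^{n-|S|}V_S(v,2r).
\]
Use the first bound for $|S|\le2n$ and the second for $|S|>2n$. If $v=2^{-t}\xi$ with $t$ steep, then $W(2v)\le e^{-\gamma}W(v)$ and $W(v)\ge e^{-n^2}$. Hence \eqref{eq:VW} gives
\begin{equation}
\sum_{S\supset S_*}V_S(v,r)\le Ce^{\gamma/2}\{W(2v)+2^{-n}\overline W(v)\}\le Ce^{-\gamma/2}\,\overline W(v).
\label{eq:near}
\end{equation}

\textit{Next, we account for sets that do not contain $S_*$.} Define $Z'$ as in \eqref{eq:post} with $\Pi'$ in place of $\Pi$. Fix $S$ with $\Phi_S$ of rank $n$, let $B\subset S$ index $n$ independent columns, and put $\bar S=S\cup S_*$. The measures $m_{S,\cdot}$ and $m_{\bar S,\cdot}$ are both $|\det\Phi_B|^{-1}$ times Lebesgue measure in the coordinates outside $B$. With $h=\lambda-\lambda^*$, the change of variables from $(\lambda^*,\lambda_{S\setminus B})$ to $(\lambda^*_{S\cap S_*},h_{\bar S\setminus B})$ has unit Jacobian. Integrate out $\lambda^*_{S\cap S_*}$ using $\int p=1$, and bound the remaining factors by $p(0)$. Each $\bar S$ arises from at most $2^{|S_*|}$ sets $S$, so Lemma \ref{lem:prior}(ii) gives
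\begin{equation}
\int_QZ'\big(\Phi_{S_*}\lambda^*+v;\ \|\lambda-\lambda^*\|\le r\big)\,d\lambda^*\le n^C\sum_{S\supset S_*}V_S(v,r).
\label{eq:avg}
\end{equation}

\textit{Finally, we bound the remainder.} We have $\int(Z-Z')\le e^{-cn^3}$, and the density of $2^{-t}\xi$ is at most $e^{Cn^2}$ for $t\le5n$. So, with probability tending to one,
\[
\int_Q(Z-Z')(\Phi_{S_*}\lambda^*+2^{-t}\xi)\,d\lambda^*\le e^{-2n^2}\qquad\text{for }1\le t\le5n.
\]
Almost surely, $Z$ is finite at these points for almost every $\lambda^*$. Combining this with \eqref{eq:WZ}, \eqref{eq:near} and \eqref{eq:avg}, we obtain for steep $t$
\[
\int_Q\Pi\big(\|\lambda-\lambda^*\|\le r\ \big|\ \Phi_{S_*}\lambda^*+v\big)\,d\lambda^*\le n^Ce^{-\gamma/2}.
\]
Since $\|\lambda^*\|\le r/2$ on $Q$ for large $n$, Markov's inequality completes the proof.
\end{proof}

We will take $\xi=g(X)$, where $g=\sum_{k\in\{0,\dots,K\}^d}\zeta_k\phi_k$ has i.i.d.\ standard normal coefficients. The following observation bounds its covariance. If $q_1,\dots,q_n$ lie in the same span and $\|(q_i(x_j))_{ij}-I\|\le1/2$, then
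\begin{equation}
\mathrm{Cov}(\xi)\succeq\big(4n\max_i\|q_i\|_2^2\big)^{-1}I.
\label{eq:cov}
\end{equation}
Indeed, the design matrix then has a right inverse of norm at most $2\sqrt n\max_i\|q_i\|_2$.

To measure smoothness, let $\|f\|_{(j)}=\sum_k(j+1)^{k_1+\dots+k_d}|\lambda_k|$ under (A2), and $\|f\|_{(j)}=\sum_k(2+k)^j|\lambda_k|$ under (A3). For $j\ge1$ these norms increase with $j$ and dominate the supremum norm. If all are finite, then $f$ is entire under (A2) and $C^\infty$ under (A3). We write $\Lambda=\{(k,0,\dots,0):0\le k<n\}$.

\subsection{Steep scales in the polynomial setting}

\begin{lemma}
\label{lem:poly}
Suppose \textup{(A1)} and \textup{(A2)} hold. Take $K=3\lceil n^{1-\kappa/3}\rceil$, $t_0=\lceil n/100\rceil$, $t_1=5n$ and $\gamma=n/500$. Then $\mathrm{Cov}(\xi)\succeq e^{-2K}I$, and $2^{-t_0}\|g\|_{(j)}\to0$ in probability for every $j$. With probability tending to one, some $t\in(t_0,t_1]$ is steep. For the inverse-gamma slab, at least $c_0n$ of these $t$ are steep, where $c_0>0$ depends only on $a_\sigma$.
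\end{lemma}

\begin{proof}
The bound $\E\|g\|_{(j)}\le C_j^K$ gives the claim about norms. Let $z_i$ be the first coordinate of $x_i$, and let $z(x)$ be that of $x$.

\textit{We first bound the covariance and $\ell_{t_0}$.} Put $\rho=n^{-\kappa/2}$ and $N_i=\{l\ne i:|x_l-x_i|<\rho\}$. Since $d\ge2$, (A2) gives $|N_i|\le Cn^{1-\kappa}$. With $T$ the Chebyshev polynomial of degree $K/3$, set
\[
q_i(x)=\frac{T\big(1+(\rho^2-|x-x_i|^2)/d\big)}{T(1+\rho^2/d)}\prod_{l\in N_i}\frac{z(x)-z_l}{z_i-z_l}.
\]
This polynomial has degree at most $K$, equals one at $x_i$, and vanishes at $x_l$ for $l\in N_i$. On $\mathcal X$, the product has absolute value at most $\exp(Cn^{1-\kappa}\log n)$. The first factor has absolute value at most one, and at most $2e^{-cK\rho}$ when $|x-x_i|\ge\rho$. As $K\rho\ge n^{1-5\kappa/6}$, \eqref{eq:cov} applies and gives the covariance bound.

By \eqref{eq:WZ} and $\int Z\le1$, we get $\E W(2^{-t_0}\xi)\le(2^{t_0}e^K)^n$. Hence $\ell_{t_0}\le n^2/50$ with probability tending to one.

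\textit{Next, we bound $\ell_{t_1}$.} The orthonormal Legendre polynomial of degree $k$ on $[0,1]$ has leading coefficient $\sqrt{2k+1}\binom{2k}k\le4^k$. Use the Vandermonde formula, truncate the logarithm from below, and note that $\int_0^1\!\int_0^1\log|z-z'|\,dz\,dz'=-3/2$. This gives
\[
\log|\det\Phi_\Lambda|\le\sum_{i<l}\log(4|z_i-z_l|)\le\frac{n^2}2\Big(\log4-\frac32+o(1)\Big)\le-\frac{n^2}{20}.
\]
By (A2),
\[
\sum_{l\ne i}\log\frac1{|z_i-z_l|}\le\int_{n^{-A}}^1(2ns+n^{1-\kappa})\frac{ds}s\le3n.
\]
The Lagrange polynomials are therefore bounded by $e^{3n}$, and $\|\Phi_\Lambda^{-1}\|\le\sqrt n\,e^{3n}$.

Let $S_0=\Lambda\cup S_*$ and $E=\Phi_\Lambda^{-1}\Phi_{S_*\setminus\Lambda}$. Since $E$ has boundedly many columns,
\[
\det(\Phi_{S_0}\Phi_{S_0}^T)=(\det\Phi_\Lambda)^2\det(I+E^TE)\le e^{-n^2/10+Cn}.
\]
With probability tending to one, $\|\xi\|\le n^C$, so $v=2^{-t_1}\xi$ satisfies $\|\Phi_\Lambda^{-1}v\|\le1/2$. The solution set of $\Phi_{S_0}h=v$ has bounded dimension, so it then meets the unit ball in surface measure at least $c$. By \eqref{eq:VW} and Lemma \ref{lem:prior}(i), $\ell_{t_1}\ge n^2/20-Cn\log n\ge n^2/25$.

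\textit{Finally, we count.} The increments of $\ell_t$ over $(t_0,t_1]$ total at least $n^2/50$. Those that are not steep total at most $5n\gamma=n^2/100$, so the steep ones total at least $n^2/100$. For the inverse-gamma slab, $p(2s)\ge2^{-(2a_\sigma+1)}p(s)$. Dilation then gives $W(2v)\ge2^{-2n(2a_\sigma+1)}W(v)$, so each increment is at most $2n(2a_\sigma+1)$. This proves the last claim.
\end{proof}

\subsection{Steep scales in the trigonometric setting}
\label{app:trig}

Under (A3), $|\det\Phi_\Lambda|$ falls short of Hadamard's bound only by a factor of about $n^{n/2}$, and the bound $\int Z\le1$ is too weak. We need to show that no set of frequencies gains this much through singular values of polynomial size.

\begin{lemma}[Uniform numerical rank]
\label{lem:rank}
Suppose \textup{(A3)} holds. Fix an integer $L\ge1$ and $\varepsilon>0$. With probability tending to one, for every $B\subset\{0,\dots,Ln\}$ with $|B|=n$, the matrix $\Phi_B$ has at least $(1-\varepsilon)n$ singular values of size $n^{1/4}$ or more.
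\end{lemma}

\begin{proof}
Fix $R\ge1$ with $5/\sqrt R<\varepsilon/2$, and divide $[0,1]$ into $\lfloor n/R\rfloor$ equal blocks $I$. Let $N_I$ count the design points in $I$. The sum $\sum_I\big|N_I-n|I|\big|$ has mean at most $n/\sqrt R$. By the bounded differences inequality, it is at most $2n/\sqrt R$ with probability tending to one. Condition on an assignment of points to blocks with this property. The points are then independent and uniform in their blocks.

\textit{We first find a good configuration.} Fix $B$, and let $\psi(x)=(\phi_k(x))_{k\in B}$. Cut $[0,1]$ into intervals $I_1',\dots,I_n'$ with $\int_{I_i'}\|\psi\|^2=1$. The matrices $A_i=\int_{I_i'}\psi\psi^T$ are positive semidefinite, have unit trace, and sum to the identity. For any such matrices, \citet{gurvits2006} proved that
\[
\partial_{z_1}\cdots\partial_{z_n}\det\Big(\sum_iz_iA_i\Big)\ge n!/n^n.
\]
(Inequalities of this kind were used to find large determinants by \citealp{nikolov2016}.) By multilinearity, the left side is the integral of $\det(\psi(s_1),\dots,\psi(s_n))^2$ over $\prod_iI_i'$, a set of volume at most $n^{-n}$. So there are points $s_i\in I_i'$ whose squared determinant is at least $n!$.

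The number of $s_i$ in a block $I$ is within $2$ of $\int_I\|\psi\|^2$. Moreover, $\|\psi(x)\|^2-n=\sum_{k\in B\setminus\{0\}}\cos(2\pi kx)$ has $L_1$-norm at most $\sqrt n$. Hence all but $5n/\sqrt R$ of the $s_i$ can be matched with distinct design points in the same block.

\textit{Next, we move the matched points to the design.} On each block, replace each $\phi_k$ by its Taylor polynomial of degree $D$. The error is at most $\sqrt2(2\pi LR)^{D+1}/(D+1)!$, which is below $1/n$ for some $D=o(\log n)$. Thus the singular values of any $n\times n$ evaluation matrix change by at most one.

Let $\Psi$ be the approximate evaluation matrix. Regard it as a function of the matched points, with the unmatched ones held at $s_i$. Then $G=\det(I+\Psi\Psi^T)$ is a polynomial of degree at most $2D$ in each variable, and $G(s)\ge2^{-n}n!$.

For a polynomial $q$ of degree at most $2D$ and a uniform point $x$ of an interval, the Remez inequality gives $\Prob(|q(x)|\le\delta\sup|q|)\le4\delta^{1/(2D)}$. Hence $\E|q(x)|^{-1/(4D)}\le4(\sup|q|)^{-1/(4D)}$. Applying this one variable at a time yields
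\[
\E\,G(x)^{-1/(4D)}\le4^nG(s)^{-1/(4D)}.
\]
Therefore $G(x)\ge e^{-4D(L+3)n}G(s)\ge n^{n-o(n)}$, except with probability $4^ne^{-(L+3)n}$. This bound survives a union over the at most $2^{Ln+1}$ sets $B$.

\textit{Finally, we count singular values.} The squared singular values of $\Psi(x)$ sum to at most $3n^2$. If $h$ singular values are below $2n^{1/4}$, the inequality $z\le ne^{z/n}$ gives $G(x)\le(5\sqrt n)^hn^{n-h}e^{4n}$. Hence $h=o(n)$, uniformly in $B$. Deleting the unmatched rows and undoing the Taylor approximation proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:trig}
Suppose \textup{(A1)} and \textup{(A3)} hold, and fix $j$. Take $K=2n^{13}$, $t_1=\lceil4\sqrt n\log n\rceil$ and $\gamma=\sqrt n/30$. Take $t_0=\lceil C_j\log n\rceil$, with $C_j$ so large that $2^{-t_0}\E\|g\|_{(j)}\to0$. With probability tending to one, $\mathrm{Cov}(\xi\mid X)\succeq(4n)^{-1}I$ and some $t\in(t_0,t_1]$ is steep.
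\end{lemma}

\begin{proof}
Put $z_i=\cos(\pi x_i)$. With probability tending to one, the design points are at least $n^{-3}$ apart, so $|z_i-z_l|\ge2n^{-6}$. Applying \eqref{eq:cov} to $q_i(x)=\{1-(\cos\pi x-z_i)^2/4\}^{K/2}$ gives the covariance bound. In particular, $2^{-t_0}\xi$ has covariance at least $n^{-2b}I$ for some fixed integer $b\ge1$.

\textit{We first bound $\ell_{t_0}$.} Let $\Sigma=\mathrm{diag}(\sigma_k^2)$. Convolving the two Gaussian densities gives
\[
\E_\xi Z(2^{-t_0}\xi)\le\sum_{|S|\ge n}\Pi(S)\,\E_\sigma\det(\Phi_S\Sigma\Phi_S^T+n^{-2b}I)^{-1/2}.
\]
Take $L=b+2$, and take $\varepsilon$ with $(1-2\varepsilon)/4-2\varepsilon b\ge1/5$. By Lemma \ref{lem:prior}(iii), the sets with at least $\varepsilon n$ elements above $Ln$ contribute at most $C^nn^{-Ln}n^{bn}=C^nn^{-2n}$.

Every other $S$ contains a set $B'\subset\{0,\dots,Ln\}$ with $(1-\varepsilon)n\le|B'|\le n$. By Lemma \ref{lem:rank}, $\Phi_{B'}$ has at least $(1-2\varepsilon)n$ singular values of size $n^{1/4}$ or more. The determinant is a multi-affine polynomial in the $\sigma_k^2$ with nonnegative coefficients, so it is at least
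\[
\det(\Phi_{B'}\Phi_{B'}^T+n^{-2b}I)\prod_{k\in B'}\min(1,\sigma_k^2).
\]
Since $\E\sigma_k^{-1}<\infty$, the expectation over $\sigma$ is at most $C^nn^{-n/5}$. Lemma \ref{lem:prior}(iii) also gives $\Pi(|S|\ge n)\le C^nn^{-n}$. By \eqref{eq:WZ} and Markov's inequality, $\ell_{t_0}\le-(6/5-o(1))\,n\log n$ with probability tending to one.

\textit{Next, we bound $\ell_{t_1}$.} For each $z\in[-1,1]$, the variable $\log|2(z-z_l)|$ has mean zero, and its tails are exponential uniformly in $z$. The Vandermonde formula gives
\[
\log|\det\Phi_\Lambda|\le\sum_{i<l}\log|2(z_i-z_l)|.
\]
The summands are centered and uncorrelated, so the sum is at most $n\sqrt{\log n}$ with probability tending to one.

Write the $i$-th Lagrange polynomial as $\prod_{l\ne i}2(z-z_l)/\prod_{l\ne i}2(z_i-z_l)$. Apply Bernstein's inequality to the logarithm of the denominator, and to that of the numerator at the $n$ Chebyshev nodes. The root mean square over those nodes equals the $L_2$-norm. A union bound therefore gives $\|\Phi_\Lambda^{-1}\|\le\sqrt n\exp(2\sqrt n\log n)$ with probability tending to one, and so $\|\Phi_\Lambda^{-1}2^{-t_1}\xi\|\le1$.

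Here $S_*\subset\Lambda$. By \eqref{eq:VW} and Lemma \ref{lem:prior}(iii), $\ell_{t_1}\ge-(1+o(1))\,n\log n$. Thus at most $5\sqrt n\log n$ increments total at least $\frac16n\log n$, and one of them is at least $\gamma$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:poly} and \ref{thm:trig}}

\begin{proof}
We use a gliding hump construction. Start from any finite expansion $F_0$ and any $\delta_1>0$. All sizes chosen below are deterministic, and probabilities include the design when it is random.

At stage $j$, choose $J\ge j$ so that $F_{j-1}$ is supported on $S_*$. Let $U_j$ be independent and uniform on a cube in $\R^{S_*}$, small enough that $\|U_j\|_{(j)}\le\delta_j/2$. Then $\lambda^*=F_{j-1}+U_j$ has a density given the design, bounded by a deterministic constant. Choose $H$ so that $\Prob(\lambda^*\notin Q)\le2^{-j}$. For a large $n=n_j>n_{j-1}$, draw a fresh $g$ as in Lemma \ref{lem:poly} or \ref{lem:trig}, and set
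\[
F_j=F_{j-1}+U_j+2^{-t}g.
\]
For Theorem \ref{thm:poly}(a) and Theorem \ref{thm:trig}, let $t$ be the first steep scale in $(t_0,t_1]$, or $t_1$ if there is none. For Theorem \ref{thm:poly}(b), draw $t$ uniformly from $(t_0,t_1]$, independently of everything else.

Steepness does not depend on $\lambda^*$. Hence, given the design, $(g,t)$ is independent of $\lambda^*$, and the increments $F_j-F_{j-1}$ are independent. By Lemma \ref{lem:steep}, we can take $n_j$ so large that each of the following events has probability at most $2^{1-j}$:
\begin{enumerate}[label=(\arabic*)]
\item the conclusion of Lemma \ref{lem:poly} or \ref{lem:trig} about steep scales fails;
\item $t$ is steep but $F_j(X)\notin\mathcal D_{n_j}$;
\item $\|F_j-F_{j-1}\|_{(j)}>\delta_j$.
\end{enumerate}

Given the design, $F_j(X)$ has a density whenever $\xi$ is nondegenerate, because $t$ takes finitely many values. We may assume that degeneracy has probability at most $2^{-j}$. By continuity of translation in $L_1$ and dominated convergence, we can choose $\delta_{j+1}\le\delta_j/2$ such that
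\begin{equation}
\E\sup_{\|\Delta\|_\infty\le2\delta_{j+1}}\Prob\big(F_j(X)\in\mathcal D_{n_j},\ F_j(X)+\Delta\notin\mathcal D_{n_j}\ \big|\ \text{design}\big)\le2^{1-j}.
\label{eq:shift}
\end{equation}
This completes stage $j$.

By (3) and the Borel--Cantelli lemma, $F_j$ converges almost surely in every norm $\|\cdot\|_{(i)}$. Call the limit $f_0$. Given the design, $f_0-F_j$ is independent of $F_j$. Its supremum norm exceeds $2\delta_{j+1}$ with probability at most $2^{1-j}$. By (2) and \eqref{eq:shift}, it follows that almost surely $f_0(X)\in\mathcal D_{n_j}$ at all but finitely many of the stages where $t$ is steep.

For Theorem \ref{thm:poly}(a) and Theorem \ref{thm:trig}, (1) shows that $t$ is steep at all late stages. For Theorem \ref{thm:poly}(b), the events that $t$ is steep are independent across stages given the design. Their conditional probabilities are almost surely at least $c_0/10$ eventually, so infinitely many occur.

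Thus, almost surely, $\Pi(\|f\|_2\le r/2\mid y)\le e^{-\gamma/4}$ for infinitely many $n$. Since $r^2=\gamma/(16C_p)\to\infty$ and $\|f_0\|_2<\infty$, the stated inequalities follow. In Theorem \ref{thm:poly}(b), $f_0$ is independent of the design, and Fubini's theorem supplies a single $f_0$.

For every $n$, the vector $f_0(X)$ has a density given the design, because it has the independent summand $U_j(X)$ with $J\ge n$. Starting the construction at a late stage with a small $\delta_j$ keeps $f_0$ arbitrarily close to $F_0$ with positive probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}

\begin{proof}
Let $S\in\mathcal S_n$ attain the minimum in $b_n$. Put $f^*=P_Sf_0$ and $\eta=\sqrt{M_n}\,b_n$, assuming $M_n\ge1$. By Markov's inequality, with probability at least $1-1/M_n-1/n$ we have $\|f^*-f_0\|_n\le\eta$ and $\max_{k\in S}\|\phi_k\|_n\le n$. We work on this event. Up to a constant, the likelihood is $\theta^{-n}\exp\{-n\|f-f_0\|_n^2/(2\theta^2)\}$.

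\textit{We first prove (a).} Consider the parameters with active set $S$, all coefficients within $b_n/n^2$ of those of $f^*$, and $\theta\in[\eta,2\eta]$. By Lemma \ref{lem:prior}(i), their prior mass is at least $e^{-Cs_n\log n}b_n^{s_n}$. They satisfy $\|f-f_0\|_n\le2\eta$, so their likelihood is at least $(2e^2\eta)^{-n}$. The marginal likelihood is therefore at least $(20\sqrt{M_n}\,\epsilon_n)^{-n}$ for large $n$. The region $\theta>T$ contributes at most $T^{-n}$. Hence $\theta>40\sqrt{M_n}\,\epsilon_n$ has posterior probability at most $2^{-n}$.

\textit{Next, we prove (b).} Given $f$, the posterior law of $n\|f-f_0\|_n^2/\theta^2$ is either a point mass at zero or a $\chi_n^2$ law truncated from above. So, with posterior probability tending to one,
\begin{equation}
\|f-f_0\|_n^2\le(1+n^{-1/3})\theta^2.
\label{eq:chi}
\end{equation}
By Chebyshev's inequality, the fraction of design points with $|f-f_0|>z\theta$ is then at most $z^{-2}+n^{-1/3}$.

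For a fixed active set, the sets $\{x:|f(x)-f_0(x)|>u\}$ form a class of Vapnik--Chervonenkis dimension at most $Cs_n$, whatever $f_0$ is. Their empirical and true probabilities differ by at most $C\sqrt{s_n/n}+\sqrt{v/n}$, except with probability $e^{-2v}$. Since $\log|\mathcal S_n|\le ds_n\log(s_n+1)$, a union bound gives (b).

\textit{Finally, we prove (c).} The function $f-f^*$ has at most $2s_n$ effects. By \eqref{eq:chi} and the bound on $\theta$,
\[
\|f-f_0\|_2\le2\|f-f^*\|_n+b_n\le2(2\theta+\eta)+b_n\le C\sqrt{M_n}\,\epsilon_n.\qedhere
\]
\end{proof}

\subsection{The noisy case}
\label{app:noise}

For completeness, we record the standard argument behind the comparison in Section \ref{sec:neg}. Let the noise variance $\theta^2>0$ be known, let the coefficients of $f_0$ decay faster than any power, and fix a small $\delta>0$.

Lemma \ref{lem:prior}(i), applied to the box of side $n^\delta$, gives $\Pi(\|f-f_0\|_\infty\le1/n)\ge\exp(-n^{(d+1)\delta})$. The integrated likelihood ratio is therefore at least $\exp(-2n^{(d+1)\delta})$ with probability tending to one. The prior probability that $S$ leaves the box of side $K'=n^{(d+2)\delta}$ is at most $Ce^{-cK'}$, so its posterior probability vanishes.

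That box spans a space of dimension $N=n^{O(\delta)}$, on which the log-likelihood ratio is at most $-n\|f-f_0\|_n^2/(4\theta^2)+O_P(N)$. Hence the posterior concentrates on $\|f-f_0\|_n\le n^{-1/2+O(\delta)}$. By the Koksma--Hlawka inequality, the empirical Gram matrix of the box is within $n^{-\kappa+O(\delta)}$ of the identity, with $\kappa=1/3$ under (A3). The same rate therefore holds in $L_2$.

\end{document}
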